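# How Many Reference Vehicles Make a $k$-Nearest Neighbor Platoon Immune to Communication Delay?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the second-order formation dynamics of a $k$-nearest neighbor platoon of $n$ vehicles with unit gains, where each vehicle knows its own state instantly and receives its neighbors' states with link-dependent delays. For large $k$, about $n/(2k+1)$ reference vehicles are necessary and sufficient for stability under all constant delays. Twice as many, about $n/(k+1)$, are necessary and sufficient for stability under all bounded time-varying delays, with no bound on their rate of change. The two thresholds correspond to the values 1 and 2 of the smallest grounded Laplacian eigenvalue $\lambda_1$. We also find the order of the delay margins below these thresholds, uniformly in $n$. For constant delays it is $k^{-1/2}$ when $\lambda_1\le1-\varepsilon$. For time-varying delays it is $(\ln k)/k$ when $\varepsilon\le\lambda_1\le2-\varepsilon$ and any $k$ consecutive vehicles include a bounded number of reference vehicles.

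## I. Introduction

Vehicle-to-vehicle communication lets each member of a platoon use the states of several vehicles ahead and behind. These states arrive late, and the delay changes with channel load and packet loss. It is therefore useful to know which properties of the network determine how much delay the platoon tolerates.

Pirani, Hashemi, Simpson-Porco, Fidan and Khajepour [1] studied this question for $k$-nearest neighbor platoons. They introduced the *minimally dense* (MD) arrangement, which uses the fewest reference vehicles for which the velocity tracking $\mathcal H_\infty$ norm is at most one. With the whole state delayed, they obtained delay bounds of order $1/k$, and hence a trade-off between disturbances and delay. General networks are treated in [2]. Remark 5 of [1] notes that velocity tracking tolerates every constant delay if vehicles know their own states instantly. The corresponding case of the formation dynamics is not treated. This leads to our question: *can reference vehicles make the formation immune to delay, and is the MD arrangement enough?*

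For first-order networks, delays in the neighbors' states are known not to affect stability [3], [4], [5]. Those arguments use positivity or diagonal dominance, which the formation dynamics lacks. For higher-order agents with constant delays there are frequency-domain tests [6], [7], recently applied to vehicle formations in [8]. For time-varying delays there are sufficient conditions of Lyapunov type [9] and small-gain type [10], [11]. Tests that bound the delay error by a derivative, such as [10], certify only delays of order $1/k$ here, because the loop has high-frequency gain of order $k$.

Our contributions, for unit gains and undelayed own states, are as follows. Here $\lambda_1$ is the smallest grounded Laplacian eigenvalue.

- On every connected network, $\lambda_1\ge1$ gives stability for all constant delays, and $\lambda_1\ge2$ gives stability for all bounded time-varying delays. The second statement follows from a test that is exact except in a singular boundary case.
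- For platoons, both thresholds are sharp as $k\to\infty$. The MD arrangement is thus asymptotically optimal against constant delays, while time-varying delays require twice as many reference vehicles.
- If $\varepsilon\le\lambda_1\le2-\varepsilon$ and the reference vehicles do not cluster, the time-varying delay margin is $\Theta((\ln k)/k)$ for large $k$, with constants independent of the platoon length.

Sections II and III give the notation and the model. Section IV computes the gains of one follower. Sections V and VI treat constant and time-varying delays. Section VII contains an example and Section VIII concludes.

## II. Notations and Definitions

The network is a connected undirected graph on $\{1,\dots,n\}$, with neighbor sets $\mathcal N_i$, degrees $d_i$ and Laplacian $\mathcal L$. The vehicles are divided into nonempty sets $\mathcal R$ of reference vehicles and $\mathcal F$ of followers. Let $A_g$ be the adjacency matrix among followers and $D_g=\operatorname{diag}(d_i)_{i\in\mathcal F}$. The grounded Laplacian $\mathcal L_g=D_g-A_g$ has smallest eigenvalue $\lambda_1>0$. With $\beta_i=|\mathcal N_i\cap\mathcal R|$, it is known [12] that

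$$\min_{i\in\mathcal F}\beta_i\le\lambda_1\le\frac1{|\mathcal F|}\sum_{i\in\mathcal F}\beta_i.\tag{1}$$

In the platoon $\mathcal P(n,k)$, vehicles $i\ne j$ are adjacent when $|i-j|\le k$. We assume $n\ge k+2$, so $k\le d_i\le2k$. Since $\sum_{i\in\mathcal F}\beta_i\le2k|\mathcal R|$, (1) gives

$$|\mathcal R|\ge\frac{n\lambda_1}{2k+\lambda_1}.\tag{2}$$

The MD arrangement cuts the platoon into segments of $2k+1$ vehicles, the last possibly shorter, and makes a middle vehicle of each segment a reference. It has $\lambda_1\ge1$, with equality when $2k+1$ divides $n$.

We write $\rho$ for the spectral radius and $\mathrm i$ for the imaginary unit. For a positive diagonal matrix $\Gamma$, the matrix $\Gamma A_g$ is similar to the nonnegative symmetric matrix $\Gamma^{1/2}A_g\Gamma^{1/2}$. Hence

$$\rho(\Gamma A_g)<1\iff\Gamma^{-1}-A_g\succ0,\qquad \rho(\Gamma A_g)\le1\iff\Gamma^{-1}-A_g\succeq0.\tag{3}$$

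## III. Problem Statement

Let $p_i$ be the position error of vehicle $i$, and put $v_i=\dot p_i$ and $z_i=p_i+v_i$. All three vanish for reference vehicles. The formation law of [1], with unit gains and delayed messages, is

$$\ddot p_i(t)=\sum_{j\in\mathcal N_i}\big[z_j(t-\tau_{ij}(t))-z_i(t)\big],\qquad i\in\mathcal F.$$

Equivalently,

$$\dot z_i=v_i-d_iz_i+\sum_{j\in\mathcal N_i}z_j(t-\tau_{ij}(t)),\qquad \dot p_i=v_i=z_i-p_i.\tag{4}$$

As in [1], delays act on the errors. This is the case when messages carry time stamps and received positions are extrapolated at the reference velocity. Initial histories are continuous.

**Definition 1.** The *constant delay margin* $h_{\rm c}$ is the supremum of those $h$ for which every solution of (4) tends to zero for all constant delays $\tau_{ij}\in[0,h]$. The *time-varying delay margin* $h_{\rm v}$ is defined in the same way with measurable delays $\tau_{ij}(t)\in[0,h]$.

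Time-varying delays may jump, and messages may arrive out of order.

## IV. Gains of a Single Follower

For a follower of degree $d$, the transfer function from the sum of its received messages to $z_i$ is

$$G_d(s)=\frac{s+1}{s^2+ds+d}.$$

Let $g_d$ be its impulse response, and define $\theta(d)=d-1/\|g_d\|_1$.

**Lemma 1.** For every integer $d\ge1$ we have $1/\|G_d\|_\infty>d-1$ and $\theta(d)<2$. Moreover, $\theta(d)=2-O((\ln d)/d)$ as $d\to\infty$.

*Proof.* With $y=1+\omega^2$, direct computation gives

$$|G_d(\mathrm i\omega)|^{-2}=d^2+\frac{\omega^2(\omega^2-2d)}{1+\omega^2}=(d-1)^2-3+y+\frac{2d+1}{y}.\tag{5}$$

The first claim follows from $y+(2d+1)/y\ge2\sqrt3>3$.

For $d\le2$ we have $\theta(d)<d\le2$. For $d=3$ we have $|g_3(t)|\le\frac2{\sqrt3}e^{-3t/2}$, so $\|g_3\|_1<1$ and $\theta(3)<2$. For $d>4$, write $d=2+r+1/r$ with $r>1$. Then

$$g_d(t)=\frac{re^{-(1+r)t}-r^{-1}e^{-(1+1/r)t}}{r-1/r}.$$

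This function has integral $1/d$ and changes sign once, at $t=2\ln r/(r-1/r)$. Its negative part has integral $1/(dm)$, where $m=r^{(r+1)/(r-1)}$. Therefore

$$\theta(d)=\frac{2d}{m+2}.\tag{6}$$

By continuity, (6) also holds for $d=4$, with $m=e^2$. Since $\ln r\ge(r-1)/r$, we have $m\ge re^{2/r}>r+2>d-2$, and so $\theta(d)<2$. Finally, $m=d+O(\ln d)$. ∎

## V. Robustness to Constant Delays

The next theorem combines frequency sweeping [6] with a numerical range argument of the kind used in [7].

**Theorem 1.**

1. On every connected network, $\lambda_1\ge1$ implies $h_{\rm c}=\infty$.
2. In $\mathcal P(n,k)$, if $\lambda_1\le1-2/\sqrt k$, then
$$\frac1{\sqrt k}\le h_{\rm c}\le\frac8{\sqrt{(1-\lambda_1)k}}.$$

*Proof.* A characteristic root $s$ with $\operatorname{Re}s\ge0$ gives a vector $x\ne0$ such that

$$x_i=G_{d_i}(s)\sum_{j\in\mathcal N_i\cap\mathcal F}e^{-s\tau_{ij}}x_j.\tag{7}$$

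Taking absolute values shows that $\rho(\Gamma(s)A_g)\ge1$, where $\Gamma(s)=\operatorname{diag}|G_{d_i}(s)|$. If $\lambda_1\ge1$, Lemma 1 gives $\Gamma(s)^{-1}-A_g\succ\mathcal L_g-I\succeq0$, which contradicts (3). This proves part 1.

For the lower bound in part 2, let $h=1/\sqrt k$. The undelayed system is stable. If some delays in $[0,h]$ destroy asymptotic stability, scaling them down produces a root $\mathrm i\omega$ with $\omega\ge0$. Here $\omega\ne0$ because $\mathcal L_g$ is nonsingular. Also $\omega<2\sqrt k$, since otherwise (5) gives $\Gamma(\mathrm i\omega)^{-1}-A_g\succeq\mathcal L_g\succ0$. Thus $\alpha=\omega h/2$ lies in $(0,1)$. From (7),

$$\sum_id_i|x_i|^2+\frac{\omega^2(\mathrm i\omega-1)}{1+\omega^2}\sum_i|x_i|^2=\sum_{i,j}(A_g)_{ij}\,\bar x_ix_je^{-\mathrm i\omega\tau_{ij}}.$$

The two terms belonging to an edge $\{i,j\}$ add up to $ce^{-\mathrm i\phi}$, where $c$ is real, $|c|\le2|x_i||x_j|$ and $\phi\in[0,2\alpha]$. Multiply the identity by $e^{\mathrm i\alpha}$ and take imaginary parts. The right side is at most $\sin\alpha\sum_id_i|x_i|^2$, so $\omega\cos\alpha\le\sin\alpha$. This is impossible because $\tan\alpha<2\alpha\le\omega$.

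For the upper bound, put $\varepsilon=1-\lambda_1\ge2/\sqrt k$, which forces $k>4$. Let $\omega_0^2=\varepsilon k-1\ge3\varepsilon k/4$. For $d\ge k$, (5) gives

$$|G_d(\mathrm i\omega_0)|^{-1}\le d-1+\frac{\varepsilon k-3+(2d+1)/(\varepsilon k)}{2(d-1)}\le d-1+\frac{7\varepsilon}8<d-\lambda_1.$$

By (3), $\rho(\Gamma(\mathrm i\omega_0)A_g)>1$. This spectral radius tends to zero as $\omega\to\infty$, so it equals one at some $\omega>\omega_0$. Let $x\ge0$ be a corresponding eigenvector. Choose $\tau_{ij}=\tau_i\in[0,2\pi/\omega)$ so that $G_{d_i}(\mathrm i\omega)e^{-\mathrm i\omega\tau_i}>0$. Then $z=x\cos\omega t$ gives a periodic solution. Hence $h_{\rm c}\le2\pi/\omega_0\le8/\sqrt{\varepsilon k}$. ∎

Combining Theorem 1 with (2) gives the first count.

**Corollary 1.** In $\mathcal P(n,k)$, the MD arrangement achieves $h_{\rm c}=\infty$ with $\lceil n/(2k+1)\rceil$ reference vehicles. Every arrangement with $h_{\rm c}=\infty$ has at least $(1-2/\sqrt k)\,n/(2k+1)$ reference vehicles.

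## VI. Robustness to Time-Varying Delays

### A. Stability for All Bounded Delays

A time-varying delay can deliver any value between the recent minimum and maximum of a signal. The following lemma uses this to build periodic solutions. Convolutions in this subsection and the next extend over the whole past.

**Lemma 2.** Let $u\not\equiv0$ be a periodic, piecewise continuous scalar signal. Let $0\ne x\in\mathbb R^{\mathcal F}$ and put $z_i=(A_gx)_i\,(g_{d_i}*u)$. If

$$\min_{[t-h,t]}z_j\le x_ju(t)\le\max_{[t-h,t]}z_j$$

for all $t$ and all $j\in\mathcal F$, then $h_{\rm v}\le h$.

*Proof.* Let $\tau_{ij}(t)$ be the least $\tau\in[0,h]$ with $z_j(t-\tau)=x_ju(t)$. It exists by the intermediate value theorem. It is measurable because it is lower semicontinuous wherever $u$ is continuous. With these delays, the messages received by follower $i$ sum to $(A_gx)_iu(t)$. Thus $z$ gives a nonzero periodic solution of (4). ∎

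The first half of the next theorem is an $\mathcal L_1$ small-gain argument, as in [11]. Such conditions are known to be necessary against general time-varying perturbations [13]. The second half shows that here delays alone make the condition sharp.

**Theorem 2.** On a connected network, let $Q=\mathcal L_g-\operatorname{diag}(\theta(d_i))$. If $Q\succ0$, then $h_{\rm v}=\infty$. If $Q$ has a negative eigenvalue, then $h_{\rm v}<\infty$. In particular, $\lambda_1\ge2$ implies $h_{\rm v}=\infty$.

*Proof.* Put $\Gamma=\operatorname{diag}\|g_{d_i}\|_1$ and $\mu=\rho(\Gamma A_g)$. Then $Q=\Gamma^{-1}-A_g$.

Suppose $Q\succ0$, so $\mu<1$. The vector $a(T)$ with entries $\sup_{-h\le t\le T}|z_i(t)|$ satisfies $a(T)\le a_0+\Gamma A_ga(T)$, with $a_0$ independent of $T$. Hence $z$ is bounded. The vector $a$ with entries $\limsup_{t\to\infty}|z_i(t)|$ then satisfies $a\le\Gamma A_ga$, so $a=0$. Since $\dot p+p=z$, also $p\to0$.

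Suppose $Q$ has a negative eigenvalue, so $\mu>1$. Take a nonzero $x\ge0$ with $\Gamma A_gx=\mu x$. Choose $T$ such that, for each follower degree $d$,

$$\int_0^T|g_d|-\int_T^\infty|g_d|\ge\|g_d\|_1/\mu.$$

Let one period of $u$ consist of the blocks $\pm\operatorname{sign}g_d(T-t)$, $0\le t<T$, for both signs and all these degrees. At the ends of the two blocks for $d_j$, the signal $z_j$ of Lemma 2 is at least $x_j$ and at most $-x_j$, respectively. Since $|u|\le1$, Lemma 2 applies with $h$ equal to the period.

The last statement follows from $\theta(d)<2$. ∎

**Corollary 2.** In $\mathcal P(n,k)$, there is an arrangement of $\lceil(n-1)/(k+1)\rceil+1$ reference vehicles with $h_{\rm v}=\infty$. As $k\to\infty$, uniformly in $n$, every arrangement with $h_{\rm v}=\infty$ satisfies

$$|\mathcal R|\ge\Big(1-O\Big(\frac{\ln k}k\Big)\Big)\frac n{k+1}.$$

*Proof.* Place references at $1,k+2,2k+3,\dots$ and at $n$. Every follower then has two reference neighbors, so $\lambda_1\ge2$. Conversely, $h_{\rm v}=\infty$ requires $Q\succeq0$. Hence $\lambda_1\ge\min_i\theta(d_i)=2-O((\ln k)/k)$, and (2) applies. ∎

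**Remark 1.** The delay-free velocity tracking $\mathcal H_\infty$ norm is $1/\lambda_1$ [1]. A norm of at most $1$ therefore makes the formation immune to constant delays, and a norm of at most $1/2$ makes it immune to bounded time-varying delays. When own states are undelayed, sufficient robustness to disturbances implies robustness to delay.

### B. Small Delays That Prevent Convergence

Below the threshold $\lambda_1=2$, the margin is small when the degrees are large.

**Theorem 3.** Fix $\varepsilon\in(0,1]$. For all sufficiently large $k$, every connected network with follower degrees at least $k$ and $\lambda_1\le2-\varepsilon$ satisfies

$$h_{\rm v}\le\frac{3\ln k}{\varepsilon k}.$$

*Proof.* Put $\Lambda=\ln k$, $h=3\Lambda/(\varepsilon k)$ and $\kappa=2\varepsilon/5$. Let $x\ge0$ be an eigenvector of $\mathcal L_g$ for $\lambda_1$, so that $(A_gx)_i=(d_i-\lambda_1)x_i$. By Lemma 2, it suffices to find one periodic $u\not\equiv0$ such that, for every $d\ge k$, the signal $y=(d-\lambda_1)\,g_d*u$ satisfies

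$$\min_{[t-h,t]}y\le u(t)\le\max_{[t-h,t]}y\quad\text{for all }t.\tag{8}$$

*The signal.* Divide time into short slots $S$ of length $\kappa h=6\Lambda/(5k)$ and long slots $L$ of length $(1-\kappa)h$. A subscript gives the sign of $u$ in the slot. One period consists of the word

$$(L_-S_+)^{N_0}\,S_-\,(L_+S_-)^{N_1},\qquad N_0=\lceil\Lambda^{1/4}/h\rceil,\quad N_1=\lceil\Lambda^{-1/4}/h\rceil,$$

followed by the same word with the signs reversed. Signs alternate, and any two consecutive slots have total length at most $h$. Each sign has $J=2N_0+2N_1+1$ slots per period. Call the last $N_1$ long slots of each word *ramp slots*. The magnitude of $u$ is set as follows.

- Each slot starts with $|u|$ equal to its final value in the preceding slot of the same sign, minus $4/k$.
- In a ramp slot, $|u|$ is constant for time $\kappa h$ and then rises linearly by $4J/(kN_1)$.
- In every other slot, $|u|$ is constant.

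For each sign, the rises cancel the drops over one period. Starting both signs at magnitude one therefore gives a periodic signal. It satisfies $|u|=1+O(\Lambda^{-3/4})$, and $\dot u=O(\Lambda^{-1/2})$ inside slots.

*The response.* All estimates below are uniform in $d\ge k$. Let $E$ denote convolution with $e^{-t}\mathbf 1_{t\ge0}$, and put $p=Ey$. Then

$$\dot y=-(d-1)y-p+(d-\lambda_1)u.\tag{9}$$

By Lemma 1, $\|g_d\|_1<1/(d-2)$, so $|y|,|p|\le1+o(1)$. Inside a slot, $\xi=y-u$ satisfies

$$\dot\xi=-(d-1)\xi+f,\qquad f=(1-\lambda_1)u-p-\dot u,\tag{10}$$

with $|\xi|,|f|\le3$. Since $(d-1)e^{-(d-1)\kappa h}=O(k^{-1/5})$, we have $|\xi|\le4/k$ at the end of every slot.

Applying $E$ to (9) gives $p=Eu+O(1/k)$. The block $(L_-S_+)^{N_0}$ lasts at least $\Lambda^{1/4}$, and $u$ has mean $2\kappa-1+o(1)$ on each of its pairs of slots. These pairs have length $h=o(1)$, and the rest of the word lasts $o(1)$. Hence $p=2\kappa-1+o(1)$ throughout the positive ramp slots, where

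$$f=2-\lambda_1-2\kappa+o(1)\ge\varepsilon/10.$$

By (10), $\xi>0$ on the rising part of each such slot.

*Verification of (8).* By symmetry, take $t$ in a positive slot. At the start of the slot, $y<0<u(t)$. If $t$ is on a rising part, then $y(t)>u(t)$. Otherwise $y\ge u(t)$ at the end of the preceding positive slot, and that time lies in $[t-h,t]$. This proves (8). ∎

### C. A Matching Lower Bound for Every Platoon Length

**Theorem 4.** Fix $\varepsilon>0$ and $B\ge1$. There is $k_0=k_0(\varepsilon,B)$ with the following property. Let $k\ge k_0$ and $n\ge k+2$. Suppose that $\lambda_1\ge\varepsilon$ in $\mathcal P(n,k)$, and that any $k$ consecutive vehicles include at most $B$ reference vehicles. Then

$$h_{\rm v}\ge\frac{\ln k}{10k}.$$

We first show that $z$ varies little over a delay window. We then pass $z$ through a backlash operator that removes this variation. The output satisfies an energy inequality with no delays in it.

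Throughout this subsection, $k$ is large, $C$ denotes constants depending only on $\varepsilon$ and $B$, and

$$\Lambda=\ln k,\qquad h=\frac\Lambda{10k},\qquad\delta=k^{-1/15},\qquad\ell=k^{3/2}.$$

We use one property of $\mathcal P(n,k)$:

**(P)** A jump to a uniformly chosen neighbor increases the expected squared distance from any fixed vehicle by at most $3k^2$.

Indeed, a jump $\xi$ from $l$ changes $(l-i)^2$ by $2(l-i)\xi+\xi^2$. The mean of $\xi$ is positive only if $l\le k$, and negative only if $l>n-k$. In both cases $(l-i)\mathbb E\xi\le k^2$.

The next lemma is proved by the coupling method [14].

**Lemma 3.** Under the assumptions of Theorem 4, let (4) hold on $[t-1,t]$ with delays in $[0,h]$. Let $i,j\in\mathcal F$ with $|i-j|\le\ell$, and let $t'\in[t-h,t]$. If $|z_l|,|v_l|\le\Omega$ on $[t-1,t]$ whenever $|l-i|\le3\ell$, then

$$|z_i(t)-z_j(t')|\le C\Omega\big(\delta+|i-j|\,k^{-22/15}\big).$$

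*Proof.* We use random walks that run backward in time. A *move with cap $c$* from the state $(l,s)$ draws an exponential time $\sigma$ of rate $d_l$ and an independent uniform neighbor $m$ of $l$. If $\sigma>c$, the new state is $(l,s-c)$. Otherwise it is $(m,\,s-\sigma-\tau_{lm}(s-\sigma))$. We set $\tau_{lm}=0$ for $l\in\mathcal R$. For a follower $l$, variation of constants in (4) gives

$$z_l(s)=\mathbb E\,z(\text{new state})+\int_0^ce^{-d_lr}v_l(s-r)\,dr.\tag{11}$$

Start two walkers at $(i,t)$ and $(j,t')$. Call the absolute difference of their times the *gap*. Until their states coincide, proceed in rounds.

- (a) If their positions differ by more than $k$, a walker with the larger time moves with cap $1/k$.
- (b) If their positions differ by at most $k$ and the gap is positive, the walker with the larger time moves with cap equal to the gap.
- (c) Otherwise both move with cap $1/k$. They have at least $k-1$ common neighbors, so the moves can be coupled to reach the same vehicle with probability at least $1/4$.

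These rules keep the gap at most $h'=h+1/k$. In a round of type (b), no jump occurs with probability at least $e^{-2kh'}$, and then the gap becomes zero. Starting from (b) or (c), the walkers therefore meet within three rounds with probability at least $\frac14e^{-4kh'}\ge k^{-2/5}/C$. Hence the expected total number of rounds of types (b) and (c) is at most $Ck^{2/5}$.

Let $\Delta$ be the distance between the positions divided by $k$, and let $\Delta_0$ be its initial value. In rounds (b) and (c), it changes by at most 2. In round (a), the moving walker has all $k$ neighbors on the side facing the other walker. So the increment of $\Delta$ has nonpositive mean, and its second moment is at least $1/10$.

Put $N=\lceil k^{14/15}\rceil$, and stop at meeting or when $\Delta\ge\sqrt N$. We may assume $\Delta_0<\sqrt N$, since otherwise the lemma is trivial. By optional stopping, the second outcome has probability at most $C(\Delta_0+k^{2/5})/\sqrt N$. The nonnegative quantity $\Delta(2\sqrt N+4-\Delta)$ decreases in expectation by at least $1/10$ in round (a), and increases by at most $C\sqrt N$ in other rounds. Thus the expected number of rounds is at most $C\sqrt N(\Delta_0+k^{2/5})$. Markov's inequality now gives

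$$\Pr(\text{no meeting in }N\text{ rounds})\le\frac{C(\Delta_0+k^{2/5})}{\sqrt N}\le C\big(\delta+|i-j|k^{-22/15}\big).$$

During $N$ rounds, a walker visits $\mathcal R$ with probability at most $2BN/k\le C\delta$. By (P), it gets farther than $\ell$ from its start with probability at most $3Nk^2/\ell^2\le C\delta$. Its time stays in $[t-1,t]$, since $(2N+1)h'<1$.

Finally, stop the original process at meeting, at either of these two events, or after $N$ rounds, whichever comes first. Iterate (11) up to that round. The integral terms total at most $2N\Omega/k\le C\delta\Omega$. The final values of $z$ agree if the walkers have met, and differ by at most $2\Omega$ otherwise. ∎

*Proof of Theorem 4.* Fix a solution with delays in $[0,h]$. Multiplying $p$ by a smooth cutoff, we may assume that $p$ and $z$ vanish for $t\le0$, that $z$ is locally Lipschitz, and that (4) holds for $t\ge2$.

Let $\gamma=\Lambda^{-2}$, so that $\delta\le\gamma\le1/2$. For a signal $x$, define componentwise

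$$x^*(t)=\max_{s\le t}e^{-\gamma(t-s)}|x(s)|.$$

Write $|\cdot|_2$ for the Euclidean norm and $\|x\|^2=\int_0^T|x(t)|_2^2\,dt$. Put $S=\|z^*\|$.

It suffices to show that $S$ stays bounded as $T\to\infty$. In that case $z$, $v$ and $\dot z$ are square integrable by (4), so $z\to0$ and $p\to0$.

Suppose instead that $S\to\infty$. We write $a\lesssim b$ if $a\le\Lambda^Cb$ for all large $T$. The letter $K$ denotes numbers that may depend on the solution, $n$ and $k$, but not on $t$ or $T$. They are eventually smaller than any fixed positive multiple of $S$.

*Step 1: An envelope for the variation of $z$.* For every vehicle $i$, define

$$H_i(t)=\max_{s\le t}e^{-\delta(t-s)}|z_i(s)|,\qquad M_i(t)=\max_{j\in\mathcal F}e^{-|i-j|/\ell}H_j(t).$$

Since $\dot p+p=z$, we have $|v_i|\le3H_i$. So Lemma 3 applies for $t\ge3$ with $\Omega=CM_i(t)$. Put

$$w=C_1\delta\,(I+\mathcal L)^{-1}M,$$

where the constant $C_1$ is chosen below.

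The symmetric matrix $(I+\mathcal L)^{-1}$ is the transition matrix of the random walk with generator $-\mathcal L$, observed at an exponential time of mean one. By (P), its mean squared displacement is at most $6\ell^2$. Since $M_j\ge e^{-|i-j|/\ell}M_i$, Jensen's inequality gives $w_i\ge C_1e^{-3}\delta M_i$. Also $\mathcal Lw\ge-w$ and $\|w\|\le C_1\delta\|M\|$.

Set $\zeta=e^{\delta t}z$ and $W=e^{\delta t}w$. Each $W_i$ is nondecreasing. By Lemma 3, we can choose $C_1=C_1(B)$ so that

$$|\zeta_i(t)-\zeta_i(s)|\le W_i(t)\qquad(t\ge3,\ t-h\le s\le t).\tag{12}$$

We next bound $\|w\|$. Let $r=k^{22/15}/\Lambda$. For followers $j,l$ with $|j-l|\le r$, Lemma 3 gives $|z_j|\le|z_l|+M_j/2$ for $t\ge3$. Therefore

$$H_j\le H_l+M_j/2+Ke^{-\delta t}.$$

For each $j$ there are at least $\min(r,n)/2$ such followers $l$. Choose the one with the smallest $H_l$, and use $e^{-|i-j|/\ell}M_j\le M_i$. This gives

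$$M_i^2\le\frac C{\min(r,n)}\sum_le^{-2|i-l|/\ell}H_l^2+Ke^{-2\delta t}.$$

Since $\sum_ie^{-2|i-l|/\ell}\le C\min(\ell,n)$, we obtain $\|M\|^2\le C(\ell/r)\|H\|^2+K$, where $\ell/r=\Lambda k^{1/30}$.

Separating the cases in which the maximum defining $H_l(t)$ occurs after or before $t-1$, we also have

$$H_l(t)^2\le Cz_l^*(t)^2+C\int_0^te^{-2\delta(t-s)}z_l^*(s)^2\,ds.$$

Thus $\|H\|^2\le CS^2/\delta$. Together these bounds give $\|w\|^2\lesssim\delta k^{1/30}S^2$, that is,

$$\|w\|\lesssim k^{-1/60}S.\tag{13}$$

*Step 2: Removing the delays.* We use the backlash operator, which is the scalar case of Moreau's sweeping process [15]. Since $\zeta_i$ and $W_i\ge0$ are locally Lipschitz, it provides a locally Lipschitz function $Y_i$ with $Y_i(0)=0$ and $|Y_i-\zeta_i|\le W_i$ such that, almost everywhere,

$$\dot Y_i>0\ \Rightarrow\ Y_i=\zeta_i-W_i,\qquad\dot Y_i<0\ \Rightarrow\ Y_i=\zeta_i+W_i.$$

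We claim that, for every follower $j$,

$$|\zeta_j(s)-Y_j(t)|\le W_j(t)\qquad(t\ge4,\ t-h\le s\le t).\tag{14}$$

Let $s'$ be the first maximizer of $Y_j$ on $[s,t]$. If $s'=s$, then $Y_j(t)\le Y_j(s)\le\zeta_j(s)+W_j(t)$. Otherwise $s'$ is a limit of times at which $\dot Y_j>0$. Then (12) gives $Y_j(t)\le Y_j(s')=\zeta_j(s')-W_j(s')\le\zeta_j(s)$. The lower bound on $Y_j(t)$ is symmetric, which proves (14).

At almost every $t\ge4$ with $\dot Y_i>0$, we have $\zeta_i=Y_i+W_i$ and $\dot Y_i=\dot\zeta_i-\dot W_i\le\dot\zeta_i$. By (4),

$$\dot\zeta_i=e^{\delta t}v_i+\delta\zeta_i-d_i\zeta_i+\sum_{j\in\mathcal N_i\cap\mathcal F}e^{\delta\tau_{ij}}\zeta_j(t-\tau_{ij}).$$

Dropping $\delta\zeta_i$ and the factors $e^{\delta\tau_{ij}}$ changes the right side by at most $C\delta(1+kh)e^{\delta t}M_i\le C\Lambda W_i$. Applying (14) gives

$$\dot Y_i\le e^{\delta t}v_i-(\mathcal L_gY)_i-(\mathcal LW)_i+C\Lambda W_i,$$

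and $-(\mathcal LW)_i\le W_i$. The case $\dot Y_i<0$ is symmetric. Put $y=e^{-\delta t}Y$ and $b=e^{-\delta t}\dot Y=\dot y+\delta y$. For almost every $t\ge4$ we conclude that

$$b_i\big(b_i+(\mathcal L_gy)_i-v_i\big)\le C\Lambda|b_i|w_i.\tag{15}$$

*Step 3: The energy estimate.* Define $q$ by $\dot q+q=y$ and $q(0)=0$. Since $|z_i-y_i|\le w_i$ and $e^{\delta t}w_i$ is nondecreasing, we have $|p_i-q_i|\le2w_i$ and $|v_i-\dot q_i|\le3w_i$. Also $b=\ddot q+\dot q+\delta y$. Summing (15) over the followers gives

$$b^{\mathsf T}\big(\ddot q+(\mathcal L_g+\delta I)y\big)\le C\Lambda|b|_2|w|_2.$$

The left side is at least

$$|\ddot q|_2^2+\delta y^{\mathsf T}\ddot q+\frac12\frac d{dt}\Big(|\dot q|_2^2+y^{\mathsf T}(\mathcal L_g+\delta I)y\Big).$$

Let $X^2=\|\ddot q\|^2+|\dot q(T)|_2^2+|y(T)|_2^2$. Integrating, and using $\lambda_1\ge\varepsilon$, we get

$$X^2\lesssim\|b\|\|w\|+\delta\|y\|X+K.$$

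Here $\|q\|,\|\dot q\|\le\|y\|\lesssim S$, so $\|b\|\lesssim X+S$. By (13), $X^2\lesssim k^{-1/60}S(X+S)$, and hence $X\lesssim k^{-1/120}S$. Integration by parts, with $q(T)=y(T)-\dot q(T)$, then gives

$$\|\dot q\|^2=q(T)^{\mathsf T}\dot q(T)-\int_0^Tq^{\mathsf T}\ddot q\le2X^2+\|y\|X\lesssim k^{-1/120}S^2.$$

For a scalar signal $x$ that vanishes for $t\le0$, differentiating $e^{2\gamma t}x^2$ shows that

$$x^*(t)^2\le\int_0^te^{-2\gamma(t-s)}\big(2x(s)^2+\dot x(s)^2\big)\,ds.$$

Thus $\|x^*\|^2\le(\|x\|^2+\|\dot x\|^2)/\gamma$. Apply this to each $\dot q_i$. Since $w^*=w$, we conclude that

$$\|v^*\|\le\|\dot q^*\|+3\|w\|\lesssim k^{-1/240}S.\tag{16}$$

*Step 4: Bounding $z$ by the velocity.* Variation of constants in (4) gives

$$(d_i-\gamma)z_i^*\le e^{\gamma h}(A_gz^*)_i+v_i^*+Ke^{-\gamma t}.$$

Multiply by $z_i^*$, sum over the followers, and use $\rho(A_g)\le2k$. This yields

$$\big(\lambda_1-\gamma-2k(e^{\gamma h}-1)\big)|z^*|_2\le|v^*|_2+Ke^{-\gamma t}.$$

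The coefficient on the left is $\lambda_1-O(1/\Lambda)\ge\varepsilon/2$. With (16), we obtain $S\le\Lambda^Ck^{-1/240}S$ for all large $T$. This is impossible once $k\ge k_0(\varepsilon,B)$. ∎

Table I summarizes Theorems 1–4.

**Table I.** Delay margins of $\mathcal P(n,k)$ for fixed $\varepsilon$ and $B$ and large $k$, with at most $B$ references among any $k$ consecutive vehicles. The constants do not depend on $n$.

| Range of $\lambda_1$ | Constant delays, $h_{\rm c}$ | Time-varying delays, $h_{\rm v}$ |
|---|---|---|
| $[\varepsilon,\,1-\varepsilon]$ | $\Theta(k^{-1/2})$ | $\Theta((\ln k)/k)$ |
| $[1,\,2-\varepsilon]$ | $\infty$ | $\Theta((\ln k)/k)$ |
| $[2,\,\infty)$ | $\infty$ | $\infty$ |

**Remark 2.** For the MD arrangement with $n$ divisible by $2k+1$, we may take $\varepsilon=B=1$. For large $k$ it has $h_{\rm c}=\infty$, but

$$\frac{\ln k}{10k}\le h_{\rm v}\le\frac{3\ln k}k.$$

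## VII. Numerical Example

The two kinds of delay already differ in the platoon $\mathcal P(36,4)$ simulated in [1]. Its MD arrangement is $\mathcal R=\{5,14,23,32\}$. Each of the 32 followers has exactly one reference neighbor, so $\lambda_1=1$ and $h_{\rm c}=\infty$. Formula (6) gives the following values.

| Degree $d$ | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|
| $\theta(d)$ | 0.852 | 0.943 | 1.018 | 1.081 | 1.135 |
| Number of followers | 2 | 2 | 2 | 2 | 24 |

Thus $\mathbf 1^{\mathsf T}Q\mathbf 1\approx32-35.03<0$. By Theorem 2, some bounded time-varying delays sustain an oscillation in this platoon. With the eight references $\{1,6,11,\dots,36\}$, we have $\lambda_1\ge2$, and the formation converges under all bounded delays.

## VIII. Summary and Conclusions

For the formation dynamics with unit gains and undelayed own states, the MD arrangement makes a $k$-nearest neighbor platoon immune to constant delays, and it is asymptotically the smallest arrangement that does so (Corollary 1). Immunity to bounded time-varying delays takes asymptotically twice as many reference vehicles (Corollary 2). When $\varepsilon\le\lambda_1\le2-\varepsilon$ and the references do not cluster, the time-varying delay margin has order $(\ln k)/k$ for every platoon length (Theorems 3 and 4).

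Theorems 3 and 4 are asymptotic. Their constants do not match, and the proofs require very large $k$. Theorem 4 also does not cover $\lambda_1\to0$, as occurs for one reference vehicle in a long platoon. The sharp constant, that sparse regime, and delays with a bounded rate of change are left for future work.
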